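# Sparse Phase Retrieval: Random Weights and a Fourth-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse signal from its power spectral density by a single semidefinite program (SDP). All shifts and flips of a signal have the same power spectral density, so a convex relaxation must break this symmetry to succeed. Jaganathan, Oymak and Hassibi proposed an $\ell_1$ objective with random weights for this purpose. Their simulations suggested success up to $o(\sqrt n)$ sparsity, while later simulations suggested that weights do not help.

We show that the best exponent attainable with independent uniform weights is $1/4$. For random signals of sparsity $k=n^\alpha$ with $\alpha<1/4$, a small random perturbation of constant weights makes the SDP exact. This requires no masks, support information or reweighting, and $O(k^2\log^4 n)$ random frequencies suffice. For $1/4<\alpha<1/2$, the SDP fails for every interval of weights, even when all frequencies are observed.

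## I. Introduction

Detectors in crystallography and optics record the magnitude of a Fourier transform but not its phase. Phase retrieval is the task of reconstructing the signal from such data. It requires prior information, and sparsity is a common choice.

Lifting turns the measurements into linear constraints on a positive semidefinite matrix [1]. For Gaussian measurements, the lifted program with an $\ell_1$ penalty is well understood [2], [3]. Fourier measurements present a further difficulty: all shifts and flips of the signal are feasible, and so are all mixtures of their lifts.

Existing guarantees remove this difficulty before the SDP is solved. The two-stage method of [4] finds the support combinatorially and then solves an SDP on that support. With zero-padded measurements, it recovers most $O(n^{1/2-\epsilon})$-sparse signals. In [5], an asymmetric linear objective selects the minimum phase solution, and a large impulse is added to the signal to make that solution the correct one. For signals whose pairwise distances are distinct, [6] gives uniqueness conditions.

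Jaganathan, Oymak and Hassibi [7] suggested breaking the symmetry inside the SDP, by weighting the $\ell_1$ norm at random. They observed rank-one solutions for $o(\sqrt n)$ sparsity and based an iterative heuristic on this observation. Their later paper [4] reports, also from simulations, that weighting does not help. Neither paper analyzes the weighted program.

In this work, we ask when weights drawn independently of the data make the relaxation return exactly the cheapest shift or flip of the signal. We find a threshold at sparsity $n^{1/4}$. To our knowledge, this is the first guarantee for sparse Fourier phase retrieval by one convex program with a data-independent objective and no side information. It also shows that the program is strictly more limited than the square-root estimate of [7] suggests.

Section II sets up the problem and Section III collects tools. Section IV states the recovery guarantee, Section V proves the matching limitation, and Section VI concludes. The guarantee is proved in the appendix.

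## II. Problem Formulation

Let $n$ be prime, take all indices modulo $n$, and write $e(t)=\exp(2\pi i t/n)$. The Fourier transform of $y$ is $\hat y(\omega)=\sum_j y_je(-\omega j)$, and $\mathrm{Av}$ denotes the average over $\omega\in\mathbb Z_n$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\mathbf e_j$ is a standard basis vector.

Fix $0<\alpha<1/2$ and let $k=\lfloor n^\alpha\rfloor$. The signal is
$$x=\sum_{a=1}^k\xi_a\mathbf e_{s_a},$$
where the $s_a$ are uniform in $\mathbb Z_n$, the $\xi_a$ are $\mathcal N(0,1/k)$, and all are independent. Put $f=\hat x$, $S=\{s_a\}$ and $D=S-S$.

The *copies* of $x$ are its $n$ shifts $x(\cdot-t)$ and its $n$ flips $x(t-\cdot)$. We denote them by $x_C$. Recovering any copy, up to sign, counts as success.

For a real symmetric matrix $X$, let $\mathcal A(X)_d=\sum_jX_{j+d,j}$ be its diagonal sums. Then $r=\mathcal A(xx^T)$ is the autocorrelation, and $\hat r=|f|^2$. Given a set $\Omega$ of observed frequencies, the weighted program of [7] is
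$$
\begin{aligned}
&\text{minimize}&&\mathrm{cost}(X)=\sum_{i,j}V_{ij}|X_{ij}|\\
&\text{subject to}&&\widehat{\mathcal A(X)}(\omega)=|f(\omega)|^2\quad(\omega\in\Omega),\qquad X\succeq0 .
\end{aligned}\tag{1}
$$
We take $V_{ij}=v+\varepsilon U_{ij}$, where the $U_{ij}$ are i.i.d. uniform on $[0,1]$ and independent of $x$. The choice in [7] is $v=0$, $\varepsilon=1$ and $\Omega=\mathbb Z_n$.

We use the following notation throughout:
$$\sigma_{ij}=\operatorname{sign}r_{i-j},\qquad E_{ij}=\tfrac12\sigma_{ij}(U_{ij}+U_{ji}-1),\qquad \gamma_C=\sum_{i,j}(U_{ij}-\tfrac12)|x_C(i)x_C(j)| .$$
Here $\operatorname{sign}0=0$. The cost of a copy is
$$\mathrm{cost}(x_Cx_C^T)=(v+\varepsilon/2)\|x\|_1^2+\varepsilon\gamma_C.\tag{2}$$

## III. Background

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $A\lesssim B$ if $|A|\le n^{o(1)}B$ w.h.p., uniformly over all free indices. The letter $c$ denotes positive constants.

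Let $\eta_l$ be independent symmetric random variables bounded by one. We use Hoeffding's inequality, the Hanson–Wright inequality [8] and the matrix Rademacher inequality [9] in the forms
$$\sum_l b_l\eta_l\lesssim\|b\|,\qquad \eta^TQ\eta-\mathbb E\,\eta^TQ\eta\lesssim\|Q\|_F,\qquad \Big\|\sum_l\eta_lQ_l\Big\|\lesssim\Big\|\sum_lQ_l^2\Big\|^{1/2}.\tag{3}$$
Here $b$, $Q$ and the symmetric $n\times n$ matrices $Q_l$ are fixed. Each bound fails with probability smaller than any power of $n$, so polynomially many can be used together.

We also use the null space property implied by the restricted isometry of random Fourier matrices.

**Theorem III.1** ([10], [11, Chs. 6 and 12]). *There is a constant $c_0$ with the following property. If $\Omega$ is a uniformly random set of at least $c_0s\log^4n$ frequencies, then w.h.p. every $\zeta$ with $\hat\zeta|_\Omega=0$ satisfies $\|\zeta_T\|_1\le\frac14\|\zeta_{T^c}\|_1$ for all $|T|\le s$.*

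The following lemma describes a typical signal.

**Lemma III.1.** *W.h.p. the $s_a$ are distinct, $\|\xi\|_\infty\lesssim k^{-1/2}$, $\|\xi\|^2-1\lesssim k^{-1/2}$ and $f(\omega)\lesssim1$. For all $\theta\neq0$,*
$$F(\theta):=\sum_ae(\theta s_a)\lesssim\sqrt k,\qquad\sum_a|\xi_a|e(\theta s_a)\lesssim1,\qquad\sum_a\xi_a^2e(\theta s_a)\lesssim k^{-1/2}.$$
*If $\alpha<1/4$, then w.h.p. the differences $s_a-s_b$ with $a\ne b$ are distinct, and each residue has at most $512$ representations as $s_a+s_b-s_l$ with $l\notin\{a,b\}$.*

*Proof.* The bounds follow from Gaussian tail estimates and Hoeffding's inequality. Two locations coincide with probability at most $k^2/n$, and two differences with probability at most $k^4/n$.

The coefficient vector of $s_a+s_b-s_l$ has entries in $\{-1,0,1,2\}$ and arises from at most two triples. A four-dimensional subspace of $\mathbb Z_n^k$ contains at most $4^4$ such vectors. More than $512$ representations therefore force five independent linear equations. This has probability at most $n(k^3/n)^5=o(1)$. ∎

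## IV. Recovery Algorithm

The algorithm is plain $\ell_1$ minimization with random tie-breaking.

> **Algorithm 1**
>
> **Input:** $|f(\omega)|^2$ for $\omega\in\Omega$.
> **Output:** A copy of $x$, up to sign.
>
> 1. Draw the $V_{ij}$ independently and uniformly from $[1,1+n^{-1/2}]$.
> 2. Solve (1) and return a vector $y$ with $X=yy^T$.

**Theorem IV.1.** *Let $0<\alpha<1/4$, $v=1$ and $0<\varepsilon\le n^{-1/2}$. Let $\Omega$ be $\mathbb Z_n$, or a uniformly random set of at least $c_0k^2\log^4n$ frequencies. Then w.h.p. (1) has the unique solution $x_*x_*^T$, where $x_*$ is the cheapest copy of $x$.*

**Remark.** Using random weights to isolate one solution goes back to [12], but isolation is only a small part of the proof. The optimal set of the unweighted program is much larger than the convex hull of the lifted copies. It contains the positive definite circulant matrix $(r_{i-j}/n)$. It also contains every small symmetric perturbation of this matrix with the same support and diagonal sums, so its dimension is of order $nk^2$. The theorem says that random weights still select one of just $2n$ points in this set.

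The mechanism lies at the frequencies where $f$ nearly vanishes. Positive semidefiniteness forces every column of $X$ to be small at those frequencies. There are about $\sqrt n$ frequencies with $|f|\le n^{-1/4}$, while the $\ell_1$ norm confines each column to about $k^2$ locations. When $k^2\ll\sqrt n$, the two constraints force every column to be nearly a combination of copies of $x$.

## V. Limitations of Random Weights

When $k^2\gg\sqrt n$, there are too few near-zeros of $f$, and the circulant solution can be perturbed to exploit the weights.

**Theorem V.1.** *Let $1/4<\alpha<1/2$. Let $v\ge0$ and $\varepsilon>0$ be arbitrary functions of $n$, and let $\Omega$ be arbitrary. Then w.h.p. no $x_Cx_C^T$ is a solution of (1).*

*Proof.* Let $A=(r_{i-j})$, whose eigenvalues are $|f(\omega)|^2$. The matrix $A/n$ is the average of the lifted shifts. Since $\gamma_C\lesssim1$, convexity and (2) give
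$$\mathrm{cost}(A/n)\le\min_C\mathrm{cost}(x_Cx_C^T)+n^{o(1)}\varepsilon.\tag{4}$$

**Choosing a direction.** Put
$$\delta_0=\frac{k}{\sqrt n\log n},\qquad \mathcal Z=\{\omega:|f(\omega)|\le\delta_0\},\qquad D'=\{d\ne0:|r_d|\ge1/k\}.$$
A constant fraction of the $|\xi_a|$ exceed $k^{-1/2}$, and the expected number of coincidences between differences is at most $k^4/n=o(k^2)$. Hence $|D'|\ge ck^2$ w.h.p.

Given locations with $F(\theta)\lesssim\sqrt k$, each $f(\omega)$ with $\omega\ne0$ is a planar Gaussian with density $O(1)$. Markov's inequality gives, w.h.p.,
$$|\mathcal Z|=o(k^2),\qquad \mathrm{Av}\big(\mathbf 1_{\mathcal Z^c}|f|^{-2}\big)\lesssim1.\tag{5}$$

Fix such a signal. Among symmetric matrices supported on $\{(i,j):i-j\in D'\}$, consider those with zero diagonal sums whose columns have Fourier transforms vanishing on $\mathcal Z$. They form a subspace $\mathcal K$ with
$$\dim\mathcal K\ge n|D'|/2-|D'|-2n|\mathcal Z|\ge cnk^2 .$$
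Let $\mathcal P$ be the orthogonal projection onto $\mathcal K$, and put $Y=\mathcal PE$.

The matrices $J_l=(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)/\sqrt2$, for unordered pairs with $i-j\in D'$, are orthonormal. The corresponding coordinates of $E$ are independent and symmetric, with variance $1/12$. By (3), $Y_{ij}\lesssim1$ and $\|Y\|_F^2\ge cnk^2$ w.h.p.

**Keeping feasibility.** Let $H$ be the circulant matrix with eigenvalues $\mathbf 1_{\mathcal Z^c}/|f|$. The sum $\sum_l(\mathcal PJ_l)H^2(\mathcal PJ_l)$ equals the sum of $JH^2J$ over an orthonormal basis of $\mathcal K$. Completing this basis adds positive semidefinite terms, so
$$\sum_l(\mathcal PJ_l)H^2(\mathcal PJ_l)\preceq\sum_lJ_lH^2J_l\preceq k^2(H^2)_{00}I.$$
Since $\|H\|\le1/\delta_0$, (3) and (5) give $\|HYH\|\lesssim k/\delta_0$.

Fix $0<\eta<2\alpha-1/2$, and set
$$t=n^{-\eta}\frac{\delta_0}{nk},\qquad X=A/n-tY.$$
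Then $X=A^{1/2}(I/n-tHYH)A^{1/2}\succeq0$ and $\mathcal A(X)=r$, so $X$ is feasible.

**Comparing costs.** Since $t|Y_{ij}|\le1/(nk)$, no entry of $A/n$ changes sign. Using $\mathcal A(Y)=0$, we obtain
$$\mathrm{cost}(A/n)-\mathrm{cost}(X)=t\varepsilon\langle E,Y\rangle=t\varepsilon\|Y\|_F^2\ge c\varepsilon\,\frac{n^{2\alpha-1/2-\eta}}{\log n} .$$
By (4), $X$ is cheaper than every lifted copy. ∎

## VI. Conclusion

Random weights can resolve the trivial ambiguities inside a single SDP, and $1/4$ is the best sparsity exponent that independent uniform weights attain. Theorem V.1 includes the weights of [7], so in our signal model the square-root behavior observed there does not persist for large $n$.

Two questions remain open. Theorem IV.1 uses a narrow interval of weights, and we do not know the range of success for the interval $[0,1]$. Theorem V.1 concerns one solve of (1), and does not limit later iterations of the reweighted algorithm in [7].

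## Appendix: Proof of Theorem IV.1

Put
$$\delta=n^{-1/4},\qquad\beta=k\delta+k^{-1/2}.$$
Since $0<\alpha<1/4$, we have $n^{o(1)}\beta\to0$.

An *edge* is a pair $(i,j)$ with $i\neq j$ and $i-j\in D$. Let $\Pi$ restrict a matrix to the edges and the main diagonal. Distinctness of the differences has three consequences:

- Each edge lies in the support of exactly one shift and one flip.
- Two copies share at most two support points.
- $\sigma_{ij}x_C(i)x_C(j)=|x_C(i)x_C(j)|$.

The proof has four steps. We study the near-zeros of $f$, decompose the weights, bound all feasible matrices, and compare costs.

### 1. The near-zeros of the spectrum

Let $g$ be a standard complex Gaussian, and put $\psi(z)=\mathbf 1_{|z|\le\delta}/\mathbb P(|g|\le\delta)$. Define a real circulant matrix $W\succeq0$ by
$$\|y\|_W^2=y^*Wy=\mathrm{Av}\,\psi(f)|\hat y|^2 .$$

Fix an integer $L>4/\alpha$. Suppose $\chi$ is supported in $|z|\le\delta$ and $|\chi|\le2\delta^{-2}$. Let $\chi_0$ be its orthogonal projection in $L^2(g)$ onto polynomials in $z,\bar z$ of degree less than $L$. The coefficients of $\chi_0$ are $O(1)$. They are $O(\delta)$ if $\chi$ has Lebesgue integral zero.

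Put $q(\omega)=(\chi-\chi_0)(f(\omega))$ for $\omega\ne0$, and $q(0)=0$. Since $|f(0)|>\delta$ w.h.p.,
$$\chi(f(\omega))=q(\omega)+\chi_0(f(\omega))\mathbf 1_{\omega\ne0}.\tag{6}$$
For a list $t_1,\dots,t_N$ of residues and a function $b$ on $\mathbb Z_n$, write $G_b$ for the matrix with entries $\mathrm{Av}\,b(\omega)e(\omega(t_l-t_{l'}))$.

**Lemma A.1.**

(a) *$\mathrm{Av}\,q(\omega)e(\omega t)\lesssim\delta$ for all $t$.*

(b) *Let $\chi=\psi$. Consider a list determined by the locations, with $k\le N\le k^3$ and multiplicities $O(1)$. If $\sum_le(\theta t_l)\lesssim\sqrt N$ for all $\theta\ne0$, then $\|G_q\|\lesssim\rho+\rho^2$, where $\rho=\delta\sqrt N$.*

*Proof.* Condition on the locations. We first show that for every fixed $p$,
$$\sum_{\omega_1,\dots,\omega_{2p}}\Big|\mathbb E\prod_jq(\omega_j)\Big|\lesssim(n/\delta^2)^p,\tag{7}$$
where any of the factors may be conjugated.

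Group the frequencies, which we may take to be nonzero, into classes under $\omega\sim\pm\omega$. Let $m_1$ be the number of classes that occur just once. Collect the real and imaginary parts of $\sqrt2f$ at one representative of each class into a Gaussian vector $z$. Its covariance is $I+\Sigma$, and the bound on $F$ gives $\|\Sigma\|\lesssim k^{-1/2}$.

Relative to the standard Gaussian, $z$ has density
$$\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12z^T(I-(I+\Sigma)^{-1})z\big).$$
The order-$m$ term of its Taylor expansion in $\Sigma$ is a polynomial in $z$ of degree at most $2m$. The remainder after the terms of order less than $m$ is $O(\|\Sigma\|^m)\exp(\|z\|^2/4)$.

Take $m=\lceil Lm_1/2\rceil$. Every retained monomial has degree less than $L$ in the variables of some class occurring once, so it contributes zero. In the remainder, $\|\Sigma\|^m\lesssim n^{-m_1}$, and a class occurring $t$ times contributes $O(\delta^{2-2t})$.

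Now sum over the $O(n)$ choices for each class. A class with $t=1$ gives $n^{o(1)}$, after using its share of $n^{-m_1}$. A class with $t\ge2$ gives $O(n\delta^{2-2t})=O((n/\delta^2)^{t/2})$. This proves (7).

The $2p$-th moment of the average in (a) is therefore $\lesssim(n\delta^2)^{-p}=\delta^{2p}$. As $p$ is arbitrary, (a) follows by a union bound.

For (b), we use an Ihara–Bass type argument, as is done for sparse random matrices in [13]. Let $\Phi$ have entries $e(\omega t_l)/\sqrt n$ and put $Q=\operatorname{diag}(q)$, so that $G_q=\Phi Q\Phi^*$. Write $\Phi^*\Phi=\kappa I+K$, where $\kappa=N/n$. The entries of $K$ are $\lesssim\sqrt N/n$, so (7) gives
$$\mathbb E\|K(QK)^p\|_F^2\lesssim N\rho^{2p}.$$
Also $\|q\|_\infty\le3\delta^{-2}$ w.h.p. As $p$ is arbitrary, the spectral radius of $QK$ is $\lesssim\rho$.

Choose $\lambda\lesssim\rho+\rho^2$ larger than both this radius and $12(\rho+\rho^2)$. Note that $\kappa\|q\|_\infty\le3\rho^2$. For real $|t|\le1/\lambda$, put $q_t=tq/(1+\kappa tq)$. Then
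$$\det(I-G_{q_t})=\frac{\det(I-tQK)}{\det(I+\kappa tQ)}\ne0 .$$
By continuity from $t=0$, $G_{q_t}\prec I$. Since $tq\le q_t+2\kappa t^2q^2$, taking $t=\pm1/\lambda$ gives
$$\pm G_q\preceq\lambda I+(2\kappa/\lambda)G_{q^2}.$$
Because $\psi\ge0$, we have $q^2\le\|q\|_\infty(q+n^{o(1)})$. The bounded multiplicities give $\|G_1\|=O(1)$. Hence
$$\|G_q\|\le\lambda+\min(\tfrac12,\rho)\big(\|G_q\|+n^{o(1)}\big),$$
which proves (b). ∎

Let $u=\xi/\|\xi\|$ and $P=I-uu^T$. Identify a vector $y$ supported on $D$ with the pair $(y_0,M)$, where $M_{ab}=y_{s_a-s_b}$ for $a\ne b$ and $M_{aa}=0$. Let $K_j$ be the span of the $2k$ copies whose support contains $j$. These copies are supported on $j+D$.

**Lemma A.2.** *W.h.p. the following hold, uniformly in $y$.*

(a) *For complex $y$ supported on $D$,*
$$\|y\|_W^2=|y_0-u^TMu|^2+\|PMP\|_F^2+o(1)\|y\|^2.$$
*In particular, $\|y\|_W=O(\|y\|)$ on every translate of $D$.*

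(b) *Every $y\in K_j$ is a combination of the $2k$ copies with coefficient norm at most $2\|y\|$, and satisfies $\|y\|_W=O(\delta)\|y\|$. If $y$ is supported on $j+D$ and $y\perp K_j$, then $\|y\|_W^2\ge\|y\|^2/2$.*

(c) *If $y$ is supported on $(S+D)\setminus S$, then $\|y\|_W\lesssim\beta\sqrt k\,\|y\|$.*

(d) *If $y$ is real, supported on $S$ and orthogonal to $x$, then*
$$\mathrm{Av}\,\psi(f)|\mathrm{Re}(\bar f\hat y)|\ge c\delta\|y\|,\qquad\mathrm{Av}\,\psi(f)\,\mathrm{Re}(\bar f\hat y)=o(\delta)\|y\|.$$

*Proof.* (a) The list $D$ has Fourier sum $1+|F|^2-k\lesssim k$, so $\|G_q\|=o(1)$. By (6), it remains to compute $G_{\psi_0(f)}$. Including $\omega=0$ changes each entry by only $n^{-1+o(1)}$.

Condition on $\xi$. Each entry is the average, over the points $z_a=e(\omega s_a)$, of a Laurent polynomial
$$\psi_0\Big(\sum_a\xi_a\bar z_a\Big)z^m=\sum_{m'}b_{m'}z^{m'}.$$
Here $m\in\mathbb Z^k$ has positive and negative parts of the same total size $\ell\in\{0,1,2\}$. The average equals $\sum_{m'}b_{m'}\mathbf 1\{m'\cdot s=0\}$.

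For $m'\ne0$, these indicators have mean $1/n$. Two of them are independent unless their exponents are parallel modulo $n$. The degree is bounded, so each exponent is parallel to $O(1)$ others. Khintchine's inequality gives $\sum|b_{m'}|^2=O(1)$, and $\sum b_{m'}=\psi_0(f(0))\lesssim1$. Thus each entry differs from $b_0$ by $\lesssim1/n$ in mean square, and the total Frobenius error is $\lesssim k^2/\sqrt n=o(1)$.

To find $b_0$, put $\pi_m=\prod_a\xi_a^{|m_a|}/|m_a|!$. By the multinomial theorem, the constant term of $|\sum_a\xi_a\bar z_a|^{2p}z^m$ is zero for $p<\ell$, and otherwise equals
$$\frac{p!^2}{(p-\ell)!}\,\pi_m\,(1+O(n^{o(1)}k^{-1/2})).$$
In both cases the numerical coefficient is $\mathbb E|g|^{2p}H_\ell(g)$, where
$$H_0=1,\qquad H_1=|g|^2-1,\qquad H_2=|g|^4-4|g|^2+2.$$
The polynomial $\psi_0$ is radial, and $\mathbb E\psi_0H_\ell=\mathbb E\psi H_\ell=H_\ell(0)+O(\delta)$. Therefore
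$$b_0=\big(H_\ell(0)+O(n^{o(1)}k^{-1/2})\big)\pi_m,\qquad H_\ell(0)=1,-1,2\ \text{ for }\ \ell=0,1,2 .$$

We have $\pi_m\lesssim k^{-\ell}$. A row indexed by $s_a-s_b$ has $O(k^\ell)$ entries of type $\ell$, and the row indexed by $0$ has Euclidean norm $\lesssim1$. The errors in $b_0$ thus have operator norm $o(1)$. Up to $o(1)\|y\|^2$, the resulting quadratic form for real $y$ is
$$y_0^2-2y_0\,\xi^TM\xi+\|M\|_F^2-\|M\xi\|^2-\|M^T\xi\|^2+2(\xi^TM\xi)^2 .$$
Terms with coinciding indices change the absolute row sums by only $\lesssim1/k$. Replacing $\xi$ by $u$ gives (a). The complex case follows by separating real and imaginary parts.

(b) Take $j=0$. The combination with coefficients $w,w'\in\mathbb R^k$ on the shifts and flips has $y_0=\xi^T(w+w')$, and its matrix $M$ is the off-diagonal part of $\xi w^T+w'\xi^T$.

Subtracting a multiple of $(\xi,-\xi)$ leaves $y$ unchanged, so we may assume $\xi^Tw=\xi^Tw'$. Then $\|\xi w^T+w'\xi^T\|_F\ge\|\xi\|\,\|(w,w')\|$, while the diagonal has norm $o(1)\|(w,w')\|$. This gives the coefficient bound. Moreover,
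$$\hat y=f\sum_aw_ae(\omega s_a)+\bar f\sum_aw'_ae(-\omega s_a).$$
Since $|f|\le\delta$ wherever $\psi(f)\neq0$, part (a) gives $\|y\|_W=O(\delta)\|y\|$.

For general $y$ on $D$, the matrix $M-PMP$ has the form $\xi w^T+w'\xi^T$ and has trace $u^TMu$. Consequently,
$$\operatorname{dist}(y,K_0)^2\le|y_0-u^TMu|^2+\|PMP\|_F^2.$$
The lower bound in (b) now follows from (a).

(c) The list $s_a+s_b-s_l$ with $l\notin\{a,b\}$ covers $(S+D)\setminus S$ and has bounded multiplicities. Its Fourier sum is $F^2\bar F-2kF+F\lesssim k^{3/2}$. Lemma A.1(b), (6) and $\psi_0(f)\lesssim1$ give $\|G_{\psi(f)}\|\lesssim1+k^3\delta^2\le k\beta^2$.

(d) The functions $\psi\bar z/\delta$, $\psi\bar z^2/\delta^2$ and $\psi\cdot(|z|^2/\delta^2-1/2)$ have integral zero. By (6) and Lemma A.1(a), their compositions with $f$ have all Fourier coefficients $\lesssim\delta$.

Normalize $\|y\|=1$ and put $\varphi=\mathrm{Re}(\bar f\hat y)/\delta$. Since $\|y\|_1\le\sqrt k$,
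$$\mathrm{Av}\,\psi(f)\varphi\lesssim\delta\sqrt k,\qquad\mathrm{Av}\,\psi(f)\varphi^2-\tfrac14\|y\|_W^2\lesssim\delta k .$$
Applying (a) to $y$ translated by $-s_1$ gives $\|y\|_W^2=1+o(1)$. Part (a) and distinctness of the differences also give
$$\mathrm{Av}\,\psi(f)\varphi^4\le\|\mathcal A(yy^T)\|_W^2=O(1).$$
Hölder's inequality now yields $\mathrm{Av}\,\psi(f)|\varphi|\ge c$. ∎

From now on, fix a signal satisfying Lemmas III.1 and A.2. Let $\mathcal N$ be the space of symmetric matrices $B$ with $\Pi B=B$, $\mathcal A(B)=0$ and $x_C^TBx_C=0$ for every copy.

**Lemma A.3.** *Every $B\in\mathcal N$ satisfies $\operatorname{tr}(BWB)\ge c\|B\|_F^2$.*

*Proof.* For each $\theta$, define a vector on $D$ by $y_d=n^{-1/2}\sum_jB_{j+d,j}e(-\theta j)$. By Parseval's identity, it suffices to prove $\|y\|=O(\|y\|_W)$. For $\theta=0$ we have $y=0$.

For $\theta\ne0$, put $\Theta=\operatorname{diag}(e(\theta s_a))$, $w=\Theta u$ and $P'=I-ww^*$. Then $u^Tw=o(1)$. Symmetry of $B$ gives $M=\Theta M^T\Theta^*$, so $\|P'MP'\|_F=\|PMP\|_F$.

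Taking Fourier transforms of the conditions $x_C^TBx_C=0$, over shifts and over flips, gives
$$u^TMw=-y_0u^Tw,\qquad w^*Mu=-y_0w^*u.$$
Hence $\|u^TM\|$ and $\|Mu\|$ are at most $\|P'MP'\|_F+o(\|y\|)$. It follows that $\|M\|_F\le3\|PMP\|_F+o(\|y\|)$. Finally $|y_0|\le|y_0-u^TMu|+\|M\|_F$, and Lemma A.2(a) completes the proof. ∎

### 2. Decomposing the weights

**Lemma A.4.** *W.h.p. the two smallest $\gamma_C$ differ by at least $\eta=\log^{-2}n$.*

*Proof.* All $\gamma_C$ have the same distribution function $\Psi$. It is log-concave, because $\gamma_C$ is a sum of independent uniform variables.

Split this sum into $p$ groups, each of variance at least $c/p$, where $p$ is a large multiple of $\log^2n$. By symmetry and the Paley–Zygmund inequality, each group is below $-c/\sqrt p$ with probability at least $c$. Thus $\Psi(-3\log n)\ge\exp(-O(\log^2n))$. By concavity, $\log\Psi$ is $O(\log n)$-Lipschitz on $[-2\log n,\infty)$.

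Let $m_C=\min_{C'\ne C}\gamma_{C'}$. Define $m'_C$ in the same way after setting $U_{ij}=1/2$ for all $i,j$ in the support of $x_C$. Then $m_C'$ is independent of $\gamma_C$. Since copies share at most two points, $|m_C-m'_C|\le2\|\xi\|_\infty^2\le\eta$.

By Hoeffding's inequality, $m'_C-\eta\ge-2\log n$ except with probability $o(1/n)$. Therefore
$$
\begin{aligned}
\mathbb P(\gamma_C\le m_C+\eta)&\le\mathbb E\Psi(m_C'+2\eta)\\
&\le(1+o(1))\,\mathbb E\Psi(m'_C-\eta)+o(1/n)\\
&\le(1+o(1))\,\mathbb P(\gamma_C<m_C)+o(1/n).
\end{aligned}
$$
Summing over $C$, the expected number of copies within $\eta$ of the minimum is $1+o(1)$. This number is always at least one, so it equals one w.h.p. ∎

Call an edge *outer* if it does not lie within the support of $x_*$. Let $\circ$ denote the entrywise product.

**Lemma A.5.** *W.h.p. we can write*
$$E=T+\sigma\circ\tau+\Pi(WB+B^TW)+Z,$$
*where:*

1. *$T$ is circulant, with entries $\lesssim1$.*
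2. *$n^{-o(1)}/k\le\tau_{ij}\le1$ on outer edges, and $\tau_{ij}=0$ elsewhere.*
3. *$Z_{ii}\lesssim\beta$, and $Z_{ij}\lesssim\beta/k$ for $i\ne j$.*
4. *$\langle B^TWB,Y\rangle\lesssim k^2\operatorname{tr}Y+k\|Y\|_1$ for all $Y\succeq0$.*

*Proof.* **Removing the costs of the copies.** Subtract from $E$ its average along each cyclic diagonal, and call the result $E^\circ$. The numbers $\gamma^\circ_C=x_C^TE^\circ x_C$ differ from $\gamma_C$ by a common constant. They sum to zero over shifts, and also over flips.

Let $\Lambda=\sum_{a\ne b}|\xi_a\xi_b|$, which is $(2/\pi+o(1))k$ w.h.p. Let $J_C$ equal $\sigma_{ij}/\Lambda$ on the edges of the copy $C$, and zero elsewhere. We seek coefficients $p_C$ such that
$$N:=E^\circ-\sum_Cp_CJ_C\in\mathcal N.$$
The equations $x_C^TNx_C=0$ form a $2\times2$ block system, indexed by shifts and flips, with identity diagonal blocks. The off-diagonal blocks are circulant. Their eigenvalues at $\theta\ne0$ are, up to conjugation,
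$$\Lambda^{-1}\Big[\Big(\sum_a|\xi_a|e(\theta s_a)\Big)^2-\sum_a\xi_a^2e(2\theta s_a)\Big]\lesssim1/k .$$
There is thus a solution summing to zero in each block, and for this solution $N\in\mathcal N$.

The linear maps from $E$ to $\gamma^\circ$, $p$ and $N$ have Euclidean operator norm $O(1)$. The map to $p-\gamma^\circ$ has norm $\lesssim1/k$. By (3), $p_C\lesssim1$ and $p_C-\gamma_C^\circ\lesssim1/k$.

By Lemma A.4, $p_C-p_*\ge\eta/2$ for all other copies. Since the $p_C$ sum to zero, $\Gamma:=-p_*\ge\eta/4$. On the edge belonging to the shift $C$ and the flip $C'$, define
$$\tau_{ij}=\frac{(p_C+\Gamma)(p_{C'}+\Gamma)}{\Gamma\Lambda},\qquad N'_{ij}=\sigma_{ij}\frac{p_Cp_{C'}}{\Gamma\Lambda}.$$
Both matrices are zero off the edges. Expanding the product in $\tau$ gives
$$E=T+\sigma\circ\tau+N-N',$$
with properties 1 and 2.

**Representing $N$.** By Lemma A.3, there is a unique $B_1\in\mathcal N$ such that the orthogonal projection of $WB_1+B_1W$ onto $\mathcal N$ is $N$. The linear map $E\mapsto B_1$ has norm $O(1)$.

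The residual $Z_1=\Pi(WB_1+B_1W)-N$ is orthogonal to $\mathcal N$, so it is a circulant plus a combination of the $x_Cx_C^T$. Its diagonal sums vanish. Averaging over translations shows that the circulant is itself such a combination. Thus $Z_1\mathbf e_j\in K_j$ for all $j$, and Lemma A.2 gives
$$\|Z_1\|_F^2=2\langle Z_1,WB_1\rangle=O(\delta)\|Z_1\|_F\|B_1\|_F .$$
The map $E\mapsto Z_1$ therefore has norm $O(\delta)$. By (3), the entries of $Z_1$ are $\lesssim\delta\le\beta/k$.

**Representing $N'$.** The columns of $N'$ have norm $\lesssim1$. Suppose the copy $C$ contains $j$. Its edges $(i,j)$ belong to distinct copies $C'(i)$ of the other type, so (3) gives
$$|x_C^TN'\mathbf e_j|=\frac{|p_C|}{\Gamma\Lambda}\Big|\sum_{i\ne j}|x_C(i)|\,p_{C'(i)}\Big|\lesssim1/k .$$

Let $\kappa_j=\sum_Cb_Cx_C$ be the projection of $N'\mathbf e_j$ onto $K_j$, with $\|b\|\le2\|\kappa_j\|$. Then
$$\|\kappa_j\|^2=\sum_Cb_Cx_C^TN'\mathbf e_j\lesssim k^{-1/2}\|b\|.$$
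Hence $\|b\|\lesssim k^{-1/2}$ and $\|b\|_1\lesssim1$. Distinct copies have inner product $\lesssim1/k$, so the identity $x_C^T\kappa_j=x_C^TN'\mathbf e_j$ yields $b_C\lesssim1/k$. Each $i\ne j$ lies in at most two of these copies. It follows that $\kappa_j(i)\lesssim k^{-3/2}$ for $i\ne j$, and $\kappa_j(j)\lesssim k^{-1/2}$.

Consider the subspace of vectors on $j+D$ orthogonal to $K_j$. By Lemma A.2(b), it contains a vector $w_j$ with $\|w_j\|\lesssim1$ such that the projection of $2Ww_j$ onto this subspace is $N'\mathbf e_j-\kappa_j$. The projection of $Ww_j$ onto $K_j$ has norm $\lesssim\delta$.

Let $B_2$ have columns $w_j$. Then $2\Pi(WB_2)-N'$ obeys the bounds in property 3, and so does its symmetric part. Taking $B=B_1-B_2$ gives the decomposition and property 3.

**Bounding $B^TWB$.** The covariance of $B_1$ is at most a constant times the identity on the range of $\Pi$. Hence, for any $y$,
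$$\mathbb E\|B_1y\|_W^2\le O(1)\sum_{i-j\in D}W_{ii}y_j^2=O(k^2)\|y\|^2.$$
So $\|\mathbb EB_1^TWB_1\|=O(k^2)$.

Each entry of $B_1^TWB_1$ is a quadratic form in the variables $U_{ij}-1/2$, of rank at most $k^2$ and operator norm $O(1)$. By (3), it differs from its mean by $\lesssim k$. The entries of $B_2^TWB_2$ are $\lesssim1$. Property 4 follows from $B^TWB\preceq2B_1^TWB_1+2B_2^TWB_2$. ∎

### 3. Bounding feasible matrices

Shifting or flipping the index set preserves $W$, $D$ and the family of copies. We may therefore write $x$ for $x_*$ and $S$ for its support. The rest of the proof is deterministic.

For a feasible $X$, put $\Delta=X-xx^T$, $\zeta=\mathcal A(\Delta)$, and
$$R=\sum_{i,j}(|X_{ij}|-\sigma_{ij}X_{ij}),\qquad m=\frac1k\sum_{\text{outer edges}}|X_{ij}|,\qquad\mu=m+\sqrt n\,R .$$
Note that $R\le\delta^2\mu$ and $\|\zeta_{D^c}\|_1\le\|\Delta-\Pi\Delta\|_1\le R$. Theorem III.1 gives
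$$\|\zeta_D\|_1\le R/4,\qquad\|\zeta\|_1\le2R.\tag{8}$$
When $\Omega=\mathbb Z_n$, we simply have $\zeta=0$.

Let $Y\succeq0$ be the compression of $X$ to $x^\perp$. Then
$$\Delta=Y+xh^T+hx^T,\qquad h=\frac{\Delta x}{\|x\|^2}-\frac{x^T\Delta x}{2\|x\|^4}\,x .$$

**Lemma A.6.** *Uniformly over feasible $X$,*
$$\operatorname{tr}Y+\|h\|\lesssim\mu,\qquad\|\Delta\|_1+\|Y\|_1+\sqrt k\,\|h\|_1\lesssim k\mu,\tag{9}$$
$$\|h\|_W\lesssim\delta\mu,\qquad\langle W,Y\rangle\lesssim\delta^2\mu.\tag{10}$$

*Proof.* **Preliminary estimates.** We have
$$\widehat{\mathcal A(Y)}+2\mathrm{Re}(\bar f\hat h)=\hat\zeta,\qquad \widehat{\mathcal A(Y)}\ge0,\qquad |\hat\zeta|\le2R.$$
Averaging against $\psi(f)$ gives
$$\langle W,Y\rangle\lesssim\delta\|h\|_W+\delta^2\mu.\tag{11}$$

The same relations give $|\mathrm{Re}(\bar f\hat h)|\le-\mathrm{Re}(\bar f\hat h)+2R$. Average this against $\psi(f)$, and replace $h$ by a real vector $y\perp x$ supported on $S$. The replacement costs $O(\delta)\|h-y\|_W$. By Lemma A.2(d), every such $y$ satisfies
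$$\|y\|\lesssim\|h-y\|_W+\delta\mu.\tag{12}$$

Next, let $z_j$ be supported on $j+D$ for $j\in S$, and let $w$ be the restriction of $\sum_{j\in S}x_jz_j$ to $S^c$. By Lemma III.1, each $i\notin S$ lies in $O(1)$ of the sets $j+D$. Thus $\|w\|^2\lesssim k^{-1}\sum_j\|z_j\|^2$, and Lemma A.2(c) gives
$$\|w\|+\|w\|_W\lesssim\beta\Big(\sum_{j\in S}\|z_j\|^2\Big)^{1/2}.\tag{13}$$

**Proof of (9).** Put $\nu=\operatorname{tr}Y+\|h\|$. The nuclear norm of $\Delta$ is $O(\nu)$, so $\|\Delta\|_F$ and $\sum_j|\Delta_{jj}|$ are also $O(\nu)$.

Each nonzero cyclic diagonal meets $S\times S$ at most once. The off-diagonal entries of $\Delta$ in this block therefore have $\ell_1$ norm at most $km+\|\zeta\|_1$. Hence $\|\Delta\|_1\lesssim k\mu+\nu$, and
$$x^T\Delta x\lesssim\mu+\nu/k,\qquad\operatorname{tr}Y=\zeta_0-x^T\Delta x/\|x\|^2\lesssim\mu+\nu/k .$$

Let $y$ be the projection of $h$ onto the vectors supported on $S$ and orthogonal to $x$. Apply (13) to $z_j=(\Pi\Delta)\mathbf e_j$. The remaining part of $\Delta x$ has $\ell_1$ norm at most $R$, so
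$$\|h-y\|+\|h-y\|_W\lesssim\mu+\beta\nu .$$
By (12), $\nu\lesssim\mu+\beta\nu$, and therefore $\nu\lesssim\mu$. The $\ell_1$ bounds follow from the formulas for $h$ and $\Delta$, using $\|x\|_\infty\lesssim k^{-1/2}$.

**Proof of (10).** Since $Y\succeq0$, we have $\|Y\mathbf e_j\|_W^2\le Y_{jj}\langle W,Y\rangle$. Also $\|x\|_W=O(\delta)$. By (9) and (11),
$$\Big(\sum_{j\in S}\|\Delta\mathbf e_j\|_W^2\Big)^{1/2}\lesssim\|h\|_W+\delta\mu .$$
Write $(\Pi\Delta)\mathbf e_j=\kappa_j+z_j$, with $\kappa_j\in K_j$ and $z_j\perp K_j$. Lemma A.2(b) gives
$$\Big(\sum_{j\in S}\|\kappa_j\|_W^2\Big)^{1/2}\lesssim\delta\mu,\qquad\Big(\sum_{j\in S}\|z_j\|^2\Big)^{1/2}\lesssim\|h\|_W+\delta\mu .$$

Now let $y$ be the restriction of $\|x\|^{-2}\sum_jx_jz_j$ to $S$. It is orthogonal to $x$, because $x\in K_j$ for every $j\in S$. By (13),
$$\|h-y\|_W\lesssim\delta\mu+\beta\|h\|_W.$$
By (12), the same bound holds for $\|y\|$, and hence for $\|y\|_W$. Thus $\|h\|_W\lesssim\delta\mu$, and (11) finishes the proof. ∎

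### 4. Comparing costs

The Cauchy–Schwarz inequality, Lemma A.6 and property 4 of Lemma A.5 give
$$|\langle WB,\Delta\rangle|\le\langle W,Y\rangle^{1/2}\langle B^TWB,Y\rangle^{1/2}+\|x\|_W\|Bh\|_W+\|h\|_W\|Bx\|_W\lesssim k\delta\mu .$$
Also $|(WB)_{ij}|\le\|\mathbf e_i\|_W\|B\mathbf e_j\|_W\lesssim k$, so inserting $\Pi$ changes this inner product by $\lesssim kR\le\beta\mu$.

The other terms of Lemma A.5 satisfy
$$\langle T,\Delta\rangle\lesssim R,\qquad\langle Z,\Delta\rangle\lesssim\beta\mu,\qquad\langle\sigma\circ\tau,\Delta\rangle\ge n^{-o(1)}m-R .$$
Consequently,
$$\langle E,\Delta\rangle\ge n^{-o(1)}m-n^{o(1)}\beta\mu.$$

Since $V_{ij}\ge1$ and $\varepsilon\sqrt n\le1$, this bound and (8) give
$$
\begin{aligned}
\mathrm{cost}(X)-\mathrm{cost}(xx^T)&\ge R+(1+\varepsilon/2)\sum_d\operatorname{sign}(r_d)\zeta_d+\varepsilon\langle E,\Delta\rangle\\
&\ge\big(\tfrac12-n^{o(1)}\beta\big)R+\varepsilon\big(n^{-o(1)}-n^{o(1)}\beta\big)m .
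\end{aligned}
$$
Both coefficients are positive for large $n$. An optimal $X$ therefore has $R=m=0$. By (9), $\Delta=0$, so $X=x_*x_*^T$. ∎

## References

[1] E. J. Candès, Y. C. Eldar, T. Strohmer and V. Voroninski, "Phase retrieval via matrix completion," arXiv:1109.0573.

[2] X. Li and V. Voroninski, "Sparse signal recovery from quadratic measurements via convex programming," *SIAM J. Math. Anal.*, 2013.

[3] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[4] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," arXiv:1311.2745.

[5] K. Huang, Y. C. Eldar and N. D. Sidiropoulos, "Phase retrieval from 1D Fourier measurements: Convexity, uniqueness, and algorithms," arXiv:1603.05215.

[6] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058.

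[7] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: Convex algorithms and limitations," *Proc. ISIT*, 2013, arXiv:1303.4128.

[8] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.

[9] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[10] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[12] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

[13] F. Benaych-Georges, C. Bordenave and A. Knowles, "Spectral radii of sparse random matrices," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
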